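# Rows versus Columns: A Short Proof that Message Passing Cannot Approximate Optimal Plan Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Thiébaux and Trevizan showed that message-passing neural networks cannot approximate $h^+$ or $h^*$ on their grounded and lifted graphs of planning tasks. We give a simpler proof. Our two tasks differ only in whether the goal is reached from a row or from a column of an $n\times n$ grid. Their optimal costs are $2$ and $n+1$, and a table with four lines shows that no such network separates them. We also shorten the proof of the accompanying positive result, that these networks compute $h^{\max}$ and $h^{\mathrm{add}}$ on grounded graphs, and remove its error term.

## 1 Introduction

Message-Passing Neural Networks (MPNNs) are widely used to learn planning heuristics, since one trained network applies to tasks of every size. Which heuristics they can represent depends on the graph that encodes the task. Chen, Thiébaux and Trevizan (2024), henceforth CTT, introduced three such graphs and analysed their expressiveness. The analysis culminates in their Theorem 4.5: on none of the three graphs can an MPNN approximate the optimal heuristic $h^*$ or its delete relaxation $h^+$. That theorem is our main subject.

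Later work finds indistinguishable pairs for other graphs, which encode states and goals (Horčík and Šír 2024; Drexler et al. 2024). Chen, Trevizan and Thiébaux (2024) give such a pair with costs $2$ and $\infty$. Khandelwal and Sheth (2026) give pairs that defeat the Weisfeiler–Leman test of any fixed dimension, with costs differing by one. For an unbounded gap on the three graphs of CTT, the only proof we know is the original one.

That proof (1) builds $n$ chains of $n-1$ actions and connects their ends to $n$ goals in two ways, each with $n^2$ further actions, (2) finds optimal costs $n^2$ and $2n-1$, (3) states that colour refinement does not separate the two tasks, where the stable colouring has $2n$ classes already for STRIPS, and (4) passes to MPNNs through a lemma of Xu et al. (2019).

We keep CTT's idea of two delete-free tasks in which preparatory work can be shared in one and not in the other. Our contribution is a more direct construction. It has one goal, two kinds of action and no chains. Both costs follow from counting the rows that a set of cells meets, and the STRIPS graph has four node types for every $n$. This makes it easy to check all three graphs from the definitions, with no outside result.

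## 2 Background and Notation

**Planning.** A STRIPS task $\Pi=\langle P,A,s_0,G\rangle$ has facts $P$, actions $A$, an initial state $s_0\subseteq P$ and a goal $G\subseteq P$. An action $a$ applies in a state $s\supseteq\mathrm{pre}(a)$ and yields $(s\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$. A plan leads from $s_0$ to a superset of $G$.

In an FDR task, states assign values to variables and actions have preconditions and effects that are partial assignments. We take the domains to be disjoint, so a fact is just a value. In a lifted task, facts and actions arise by instantiating predicates and action schemas with objects. Predicates and schemas may have no parameters.

All actions have cost 1, as in CTT's proofs; the graphs below do not record costs. We write $h^*(\Pi)$ for the least cost of a plan, and $h^+(\Pi)$ for the least cost when facts, once true, stay true.

The heuristics $h^{\max}$ and $h^{\mathrm{add}}$ (Bonet and Geffner 2001) use $\oplus=\max$ and $\oplus=\sum$ respectively, with value $0$ on the empty set. Put $h^{(0)}[p]=0$ for $p\in s_0$ and $h^{(0)}[p]=\infty$ otherwise, and iterate

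$$
h^{(i)}[a]=1+\bigoplus_{p\in \mathrm{pre}(a)}h^{(i-1)}[p],\qquad
h^{(i)}[p]=\min\Big(h^{(i-1)}[p],\ \min_{a:\,p\in\mathrm{add}(a)}h^{(i)}[a]\Big). \tag{1}
$$

The heuristic value is $\bigoplus_{p\in G}h^{(i)}[p]$ at the fixed point. For FDR tasks, read eff for add.

**Graph neural networks.** Our graphs are undirected, with labelled edges and a feature vector on each node. We say that $u$ *sees* $(\iota,v)$ if an edge labelled $\iota$ joins $u$ and $v$. An MPNN $\mathcal F$ starts with the features $\mathbf h_u^{(0)}$ and applies finitely many layers

$$
\mathbf h_u^{(t+1)}=\mathrm{cmb}^{(t)}\Big(\mathbf h_u^{(t)},\ \mathrm{agg}^{(t)}\{\!\{\, f^{(t)}(\mathbf h_u^{(t)},\mathbf h_v^{(t)},\iota) : u\text{ sees }(\iota,v)\,\}\!\}\Big). \tag{2}
$$

A readout then maps the multiset of final embeddings to a real number. As usual, aggregation and readout depend only on multisets. Our negative result assumes nothing else about these functions.

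## 3 Representation

We recall the three graphs of CTT.

### Grounded Graphs

**Definition 1.** The *STRIPS learning graph* (SLG) has a node for each fact and each action. For $\iota\in\{\mathrm{pre},\mathrm{add},\mathrm{del}\}$, an edge labelled $\iota$ joins $a$ to each $p\in\iota(a)$. Three feature bits record whether a node is a fact, is in $s_0$, and is in $G$.

**Definition 2.** The *FDR learning graph* (FLG) has a node for each variable, value and action. Edges labelled var:val join a variable to its values. Edges labelled pre and eff join an action to the values in its precondition and effect. Five feature bits record whether a node is a variable, an action, a value, an initial value, and a goal value.

### Lifted Graphs

We need the lifted graph only for tasks with no objects and no parameters. CTT's Definition 3.3 provides explicitly for predicates without parameters, and it specialises as follows.

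**Definition 3.** The *lifted learning graph* (LLG) of such a task has a node for each predicate, each schema and each atom $q()\in s_0\cup G$. An edge labelled $\gamma$ joins $q()$ to $q$. Whenever $q()\in\iota(a)$ with $\iota\in\{\mathrm{pre},\mathrm{add},\mathrm{del}\}$, a further node $q_{a,\iota}$ is joined to $q$ and to $a$ by edges labelled $\iota$. Five feature bits record whether a node is a predicate, an object, a schema, an initial atom, and a goal atom. The remaining coordinates encode argument positions and are zero here.

## 4 Expressiveness

We state what MPNNs can compute and then what they cannot. The two proofs are independent and appear in Appendix A.

The positive result is CTT's Theorem 4.1 with zero error. Like CTT, we simulate (1). Capping every value at $B$ makes each step an explicit ReLU expression, so neither universal approximation nor an error analysis is needed.

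**Theorem 1** (MPNNs compute $h^{\max}$ and $h^{\mathrm{add}}$ exactly on grounded graphs). *Let $L,B\in\mathbb N$, $\mathcal G\in\{\mathrm{SLG},\mathrm{FLG}\}$ and $h\in\{h^{\max},h^{\mathrm{add}}\}$. Some MPNN $\mathcal F$ built from ReLU networks, sums and maxima satisfies $\mathcal F(\mathcal G(\Pi))=h(\Pi)$ whenever (1) converges within $L$ iterations and $h(\Pi)\le B$.*

For the main theorem, arrange $n^2$ facts in a grid and let action $a_i$ add row $i$. Action $b_i$ achieves the goal. It requires row $i$ in the first task and column $i$ in the second (Fig. 1). In both tasks every cell has one producer and one consumer, and every action touches $n$ cells. An MPNN sees only these counts. However, one action fills a row, while a column takes $n$.

$$
\Pi_1:\ \begin{array}{|c|c|c|}\hline a_1,b_1&a_1,b_1&a_1,b_1\\\hline a_2,b_2&a_2,b_2&a_2,b_2\\\hline a_3,b_3&a_3,b_3&a_3,b_3\\\hline\end{array}
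\qquad
\Pi_2:\ \begin{array}{|c|c|c|}\hline a_1,b_1&a_1,b_2&a_1,b_3\\\hline a_2,b_1&a_2,b_2&a_2,b_3\\\hline a_3,b_1&a_3,b_2&a_3,b_3\\\hline\end{array}
$$

*Figure 1: The tasks for $n=3$. Each cell lists the action that adds it and the action that requires it.*

**Theorem 2** (MPNNs cannot approximate $h^+$ or $h^*$). *Let $h\in\{h^+,h^*\}$ and $\mathcal G\in\{\mathrm{SLG},\mathrm{FLG},\mathrm{LLG}\}$. For every $n\ge2$ there are tasks with $h(\Pi_1)=2$ and $h(\Pi_2)=n+1$ such that $\mathcal F(\mathcal G(\Pi_1))=\mathcal F(\mathcal G(\Pi_2))$ for every MPNN $\mathcal F$.*

*Hence, for every $c>0$ and all sufficiently large $n$, no MPNN meets any one of the following guarantees on both tasks:*

- *(a) $|\mathcal F(\mathcal G(\Pi))-h(\Pi)|\le c$;*
- *(b) $|1-\mathcal F(\mathcal G(\Pi))/h(\Pi)|\le c$, where $c<1$;*
- *(c) $h(\Pi)/c\le\mathcal F(\mathcal G(\Pi))\le c\,h(\Pi)$, where $c\ge1$.*

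This gives CTT's Theorem 4.5, and the case $n=2$ gives their Theorem 4.4. One correction to the printed statement is necessary. CTT state (b) for all $c>0$, but the network that always outputs $0$ has relative error exactly $1$ wherever that error is defined. The range $c<1$ is therefore the largest possible. Their proof establishes an unbounded ratio between the two costs, which is what (b) and (c) express.

The two theorems fit together. It is well known that $h^{\max}\le h^+\le h^{\mathrm{add}}$, and both of our tasks have $h^{\max}=2$ and $h^{\mathrm{add}}=n+1$. On the grounded graphs an MPNN can thus compute both ends of this interval, yet it cannot tell at which end $h^+$ lies.

The ratio $(n+1)/2$ is also reached with only $2n$ actions, whereas CTT use $\Theta(n^2)$ actions for a ratio of the same order. Both constructions have $\Theta(n^2)$ facts. As a function of the number of actions our ratio is optimal up to a factor of four, because an optimal delete-free plan never repeats an action.

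## 5 Conclusion

MPNNs fail to approximate $h^+$ and $h^*$ on SLG, FLG and LLG because they cannot tell whether the preconditions of an action share an achiever. Two layers of actions and one goal suffice to show this. We have not revisited CTT's comparison with STRIPS-HGN or their result on $h^{\max}$ and $h^{\mathrm{add}}$ for lifted graphs.

## A Proofs of Theorems

### Theorem 1 (MPNNs compute $h^{\max}$ and $h^{\mathrm{add}}$ exactly on grounded graphs)

*Proof.* Each node $u$ keeps its feature bits and one number $x_u\in[0,B]$. The first layer sets $x_u=0$ on initial facts and $x_u=B$ elsewhere. The following two layers are then repeated $L$ times. The first changes only action nodes and the second only fact nodes:

$$
x_a\leftarrow\min\Big(B,\ 1+\bigoplus_{p\in\mathrm{pre}(a)}x_p\Big),\qquad
x_p\leftarrow\min\Big(x_p,\ B-\max_{a:\,p\in\mathrm{add}(a)}(B-x_a)\Big).
$$

Both have the form (2): edges with other labels send $0$, and an empty aggregate is $0$. On FLG the fact nodes are the values, and eff replaces add.

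For $z_j\in[0,\infty]$ we have

$$\min\Big(B,\,1+\bigoplus_j \min(B,z_j)\Big)=\min\Big(B,\,1+\bigoplus_j z_j\Big),$$

since both sides equal $B$ if some $z_j\ge B$, and otherwise the inner caps do nothing. By induction, $x_p=\min(B,h^{(i)}[p])$ after $i$ repetitions. For $p\in G$ we have $h^{(L)}[p]\le h(\Pi)\le B$, so finally $x_p=h^{(L)}[p]$. A last layer outputs $x_u$ on goal facts and $0$ elsewhere, and the readout $\oplus$ returns $h(\Pi)$.

Apart from affine maps, the message and update functions use only minima and the selection of a value $z\in[0,B]$ by a bit $\beta$, taken from the features or the one-hot edge label. These are ReLU expressions:

$$\min(y,z)=y-\mathrm{ReLU}(y-z),\qquad \beta z=\mathrm{ReLU}\big(z-B(1-\beta)\big).\qquad\square$$

### Theorem 2 (MPNNs cannot approximate $h^+$ or $h^*$)

The node types below form a common equitable partition (Ramana, Scheinerman and Ullman 1994). The induction over layers is the standard one behind the colour refinement bound (Xu et al. 2019; Morris et al. 2019), and we include it for completeness.

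*Proof.* **Tasks.** Both tasks have facts $g$ and $p_{ij}$ for $1\le i,j\le n$, with $s_0=\emptyset$, $G=\{g\}$ and no delete effects. Action $a_i$ has no precondition and adds the row $\{p_{i1},\dots,p_{in}\}$. Action $b_i$ adds $g$, and

$$
\mathrm{pre}(b_i)=\{p_{i1},\dots,p_{in}\}\ \text{ in }\Pi_1,\qquad
\mathrm{pre}(b_i)=\{p_{1i},\dots,p_{ni}\}\ \text{ in }\Pi_2 .
$$

In FDR form, each fact $q$ becomes a value of its own variable $v_q$, with domain $\{q,\bar q\}$ and initial value $\bar q$. No action or goal mentions $\bar q$. In lifted form, the facts and actions are predicates and schemas without parameters. All three forms have the same plans, and these are also their relaxed plans.

**Costs.** A plan must contain some $b_k$, preceded by every $a_i$ whose row meets $\mathrm{pre}(b_k)$. These actions also suffice. A row meets one row and a column meets all $n$, so $h(\Pi_1)=2$ and $h(\Pi_2)=n+1$.

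**Graphs.** We give each node a *type* so that:

> $(*)$ Each type occurs equally often in the two graphs. Nodes of the same type, in either graph, have the same features and see the same multiset of pairs (label, type).

In SLG, the type of a node is its letter. The following table holds for both tasks, which proves $(*)$.

| Type | Number of nodes | Features | Each node sees |
|---|---|---|---|
| $a$ | $n$ | $(0,0,0)$ | $n\times(\mathrm{add},p)$ |
| $p$ | $n^2$ | $(1,0,0)$ | $(\mathrm{add},a)$, $(\mathrm{pre},b)$ |
| $b$ | $n$ | $(0,0,0)$ | $n\times(\mathrm{pre},p)$, $(\mathrm{add},g)$ |
| $g$ | $1$ | $(1,0,1)$ | $n\times(\mathrm{add},b)$ |

The other two graphs are uniform modifications of SLG.

- FLG renames add to eff and attaches to each fact $q$ a path $q - v_q - \bar q$ labelled var:val. The new nodes get types $v_p,\bar p$ or $v_g,\bar g$, according to the type of $q$.
- LLG subdivides every edge, keeping its label, and attaches to $g$ the atom $g()$, which gets its own type. The node that subdivides an $\iota$-edge between types $\sigma$ and $\tau$ gets type $\{\sigma,\tau\}$. It sees $(\iota,\sigma)$ and $(\iota,\tau)$, and each entry $(\iota,\tau)$ in line $\sigma$ of the table becomes $(\iota,\{\sigma,\tau\})$.

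In both cases, all nodes of a type are modified alike in the two tasks, and the features in Definitions 2 and 3 depend only on the type. So $(*)$ still holds.

**Outputs.** At every layer, nodes of the same type in either graph have the same embedding. This holds initially by $(*)$. If it holds at layer $t$, then by $(*)$ such nodes supply identical arguments to (2), so it holds at layer $t+1$. Since the type counts agree, the readout receives the same multiset on both graphs and returns the same number $y$.

If a guarantee held on both tasks, we would obtain

- for (a), $n+1-c\le y\le 2+c$;
- for (b), $(1-c)(n+1)\le y\le 2(1+c)$;
- for (c), $(n+1)/c\le y\le 2c$.

Each is impossible once $n$ exceeds a bound that depends only on $c$. $\square$
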